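# Fast exact Wigner transforms for every sampling set on the rotation group, with precomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling theorems on SO(3) usually owe their fast transforms to a special grid. We show that, after precomputation, no special grid is needed. Signals with band-limit $L$ and directional band-limit $N$ have $K\asymp NL^2$ degrees of freedom. For every set of $S$ rotations that determines these signals, we compute the Wigner coefficients of the weighted least-squares fit exactly in $O(KN\log(2L/N)+S\log^4L)$ arithmetic operations. This covers all determining sets of the optimal size $S=K$. The cost is quasi-linear for bounded $N$, and hence on the sphere. It is $O(L^4)$ when $N=L$ and $S=O(K)$. If the set also determines signals whose band-limits are larger by a factor $1+\epsilon$, noiseless signals are recovered in $O(K/\epsilon+K\log^4L)$ operations for every $N$. A fixed-point variant evaluates the least-squares fit at a cost that depends only polylogarithmically on conditioning and accuracy. The same method applies the inverse of any invertible two-level Toeplitz matrix of order $\nu$ in $O(\nu\log\nu)$ operations, again after precomputation.

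## I. Introduction

Digital Fourier analysis rests on two facts: samples determine a band-limited signal [1], and its spectrum can be extracted from them quickly [2]. The first needs little of the sample positions. The second is usually obtained by placing them on a regular grid.

The same holds for data on the sphere and on the rotation group SO(3), where the coefficients of directional spherical wavelet transforms live. Driscoll and Healy [3] gave an exact quasi-linear transform on an equiangular spherical grid. Kostelec and Rockmore [4] carried this sampling theorem to SO(3), using $\sim8L^3$ samples at band-limit $L$. McEwen *et al.* [5] lowered the count to $\sim4L^3$ by a periodic extension to the three-torus (see also [6]). Their transform costs $O(NL^3)$ at directional band-limit $N$, which is often small in applications. They pointed out that no known sampling theorem attained the number of degrees of freedom, which is $\sim4L^3/3$. On the sphere, specially placed rings attain the optimal $L^2$ samples [7], with an exact transform of cost $O(L^3)$ [8].

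Often the sample positions cannot be designed for the transform. They may be fixed by an instrument, cut by a mask, or chosen for uniformity [9], [10]. A band-limited signal can be evaluated quickly at such positions [11], [12], but recovering its coefficients is harder. Exact quadrature weights can be found when the samples determine signals of twice the band-limit (*cf.* [13] on the torus), which takes about eight times the optimal number of samples on SO(3). Otherwise one usually iterates, at a cost that grows with the condition number. On spheres, the condition number cannot stay bounded as the oversampling ratio tends to one [14], [15].

In this article we show that, after precomputation, every set of rotations that determines a band-limited signal has a fast exact transform. If the number of samples is proportional to the number of degrees of freedom, the asymptotic cost never exceeds the $O(NL^3)$ of [5]. It is quasi-linear when $N$ is bounded. For noiseless data it is also quasi-linear whenever the set determines signals of proportionally larger band-limits.

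The main step is a recursion for the inverse of a multilevel Toeplitz matrix. With one level, a fast inverse is given by the Gohberg–Semencul formula [16]. We know of no earlier exact $O(\nu\log\nu)$ bound for all invertible two-level matrices. The closest algebraic results give quasi-linear bivariate interpolation [17] and reduction [18], and multivariate evaluation and interpolation [19], under genericity assumptions and with precomputation. Storing only truncated data at dyadic scales is an idea of [18]. Evaluation at arbitrary fixed points is due to van der Hoeven and Lecerf [20], and Lemma 2 is a version of their result. Our operation counts resemble those of nested dissection [21]. Approximate hierarchical direct solvers exist for planar integral equations [22] and nonuniform Fourier sums [23].

Sec. II fixes notation and Sec. III states the sampling theorems. Sec. IV develops the inversion method, and Sec. V completes the algorithms and proofs. Sec. VI treats finite precision, and Sec. VII concludes.

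## II. Harmonic Analysis on the Rotation Group

We use $zyz$ Euler angles $(\alpha,\beta,\gamma)$ and Haar measure of mass one. The conjugate Wigner functions
$$
D^{\ell*}_{mn}=e^{\mathrm im\alpha}\,d^\ell_{mn}(\beta)\,e^{\mathrm in\gamma},\qquad |m|,|n|\le\ell,
$$
form an orthogonal basis of $\mathrm L^2(\mathrm{SO}(3))$. Put $c=\cos(\beta/2)$ and $s=\sin(\beta/2)$. We need two standard facts [24]. First, $d^\ell_{mn}$ is a nonzero multiple of
$$
s^{|m-n|}c^{|m+n|}\,P^{(|m-n|,|m+n|)}_{\ell-\max(|m|,|n|)}(\cos\beta),\tag{1}
$$
where the last factor is a Jacobi polynomial. Second, by the Clebsch–Gordan rule, multiplication by $D^{\ell'}_{m'n'}$ or its conjugate changes $\ell$ by at most $\ell'$ and $n$ by at most $|n'|$.

Let $\mathcal B=\mathcal B(L,M,N)$ be spanned by the basis functions with $\ell<L$, $|m|<M$ and $|n|<N$. It is closed under conjugation. We assume $L\ge2$ and $1\le N\le M\le L$; inverting rotations exchanges $M$ and $N$. The dimension is
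$$
K=\sum_{|m|<M,\ |n|<N}\bigl(L-\max(|m|,|n|)\bigr)\asymp LMN.
$$
For $M=N=L$ it equals $L(4L^2-1)/3$. For $M=L$ and $N=1$ we obtain the band-limited signals on the sphere, with $K=L^2$.

An *operation* is a complex addition or a multiplication by a stored constant. The constants may depend on the band-limits, sample positions and weights, but not on the data, and their precomputation is not counted. The operation count also bounds the number of stored constants. If a matrix can be applied in $C$ operations, its transpose can be applied in $O(C+\text{rows}+\text{columns})$ operations [25]. Logarithms are to base two and all implied constants are absolute.

It is convenient to use a multiplicative basis. For an integer $J\ge0$, let $\Delta_J$ be the set of $p=(j,m,n)\in\mathbb Z^3$ with
$$
j\ge0,\qquad j+m-n\ge0,\qquad J+n-j\ge0,\qquad J-m-j\ge0.
$$
For $p\in\Delta_J$ define
$$
\phi^J_p=c^{2J-2j-m+n}\,s^{2j+m-n}\,e^{\mathrm i(m\alpha+n\gamma)}.
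$$
Then $\Delta_J+\Delta_{J'}\subset\Delta_{J+J'}$ and
$$
\phi^J_p\,\phi^{J'}_{q}=\phi^{J+J'}_{p+q}.\tag{2}
$$

Now set $J=L-1$ and $\Omega=\{p\in\Delta_J:|m|<M,\ |n|<N\}$. Fix $(m,n)$, and put $r=J-\max(|m|,|n|)$ and $\xi=s^2$. The corresponding $\phi^J_p$ are
$$
e^{\mathrm i(m\alpha+n\gamma)}s^{|m-n|}c^{|m+n|}\ \xi^i(1-\xi)^{r-i},\qquad 0\le i\le r.
$$
By (1), the functions $\phi^J_p$ with $p\in\Omega$ therefore form a basis of $\mathcal B$.

The coefficient of $\xi^l$ in $\xi^i(1-\xi)^{r-i}$ is $(-1)^{l-i}(r-i)!/[(l-i)!\,(r-l)!]$ for $i\le l\le r$. This is a diagonally scaled triangular Toeplitz matrix, so it and its inverse are applied by FFTs. Conversion between powers and a family of orthogonal polynomials of degree below $L$ costs $O(L\log^2L)$ in either direction [26]. Hence conversion between the basis $\phi^J_p$ and the Wigner basis costs $O(K\log^2L)$.

## III. Sampling Theorem

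A finite set $X\subset\mathrm{SO}(3)$ is a *sampling set* for $\mathcal B$ if no nonzero element of $\mathcal B$ vanishes on it. Its size $S$ is then at least $K$. Given weights $w_x>0$ and data $\sigma_x$, the *least-squares fit* is the unique $f\in\mathcal B$ minimising
$$
\sum_{x\in X}w_x|f(x)-\sigma_x|^2.
$$
If the data are samples of an element of $\mathcal B$, the fit is that element.

**Theorem 1.** *For every sampling set and all positive weights, the Wigner coefficients of the least-squares fit can be computed exactly, after precomputation, in*
$$
O\bigl(KN\log(2M/N)+S\log^4L\bigr)
$$
*operations. The transform from Wigner coefficients to samples costs $O(S\log^4L)$.*

A margin in the band-limits removes the factor $N$.

**Theorem 2.** *Let $0<\epsilon\le1$, and let $L',M',N'$ be the integer parts of $(1+\epsilon)L$, $(1+\epsilon)M$, $(1+\epsilon)N$. Suppose that $X$ is a sampling set for $\mathcal B'=\mathcal B(L',M',N')$. After precomputation, the Wigner coefficients of any $f\in\mathcal B(L,M,N)$ can be computed exactly from its noiseless samples on $X$ in*
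$$
O\bigl(K/\epsilon+K\log^4L\bigr)
$$
*operations.*

These hypotheses are typically satisfied. The collocation determinant of a basis of $\mathcal B$ is a nonzero real-analytic function on the connected manifold $\mathrm{SO}(3)^K$. Thus Theorem 1 applies to almost every set of exactly $K$ rotations. Also, $\dim\mathcal B'=(1+O(\epsilon))K$. Taking $\epsilon=\log^{-4}L$, almost every set of $\dim\mathcal B'\sim K$ rotations has an exact transform of cost $O(K\log^4L)$. For $M=N=L$ this means $\sim4L^3/3$ samples and $O(L^3\log^4L)$ operations.

The positions may therefore be chosen for conditioning alone. Take a *Fekete set*, that is, $K$ points maximising the modulus of the determinant. By Cramer's rule its Lagrange functions are bounded by one, so
$$
\|f\|_\infty\le\sum_{x\in X}|f(x)|,\qquad f\in\mathcal B.\tag{3}
$$
Theorem 1 then uses the optimal number of samples and amplifies errors in the data by at most $K$ in the uniform norm.

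We first reduce Theorem 1 to a structured linear system. Write $f=\sum_{q\in\Omega}a_q\phi^J_q$. Since $\mathcal B$ is closed under conjugation, the normal equations may be tested against the $\phi^J_p$ without conjugates. By (2) they become
$$
\sum_{q\in\Omega}t(p+q)\,a_q=v_p,\qquad p\in\Omega,\tag{4}
$$
where
$$
t(p)=\sum_xw_x\phi^{2J}_p(x),\qquad v_p=\sum_xw_x\sigma_x\phi^J_p(x).
$$
We put $t=0$ outside $\Delta_{2J}$. The system is invertible: testing a null vector $f$ against $\bar f$ gives $f|_X=0$. Replacing $q$ by $-q$ makes its matrix Toeplitz, with row set $\Omega$ and column set $-\Omega$. This structure is present whatever the sample positions are.

## IV. Exact Inversion

We begin with an identity that will be used twice. Consider a vector space whose elements are described by coordinates, a subspace $\mathcal M$, and a set $F$ of coordinate indices. Assume that every vector $y$ agrees on $F$ with exactly one element $\Pi y$ of $\mathcal M$.

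**Lemma 1.** *Let $\Sigma$ be a set of indices and $E$ a diagonal operator equal to one on $\Sigma$. Suppose that linear maps $U,V$ satisfy the following.*

*(a) For every $y$, we have $Uy\in\mathcal M$, and $y-Uy$ vanishes on $F\setminus\Sigma$.*

*(b) $V$ fixes every element of $\mathcal M$, and $Vy=0$ whenever $y$ vanishes on $F\cup\Sigma$.*

*Then, with $y'=E(y-Uy)$,*
$$
\Pi y=Uy+\Pi y',\qquad \Pi y'=VE\,\Pi y'.
$$

*Proof.* By (a), $y'$ and $y-Uy$ agree on $F$, and $\Pi Uy=Uy$. This gives the first identity. The vector $\Pi y'$ agrees with $y'$ on $F$, so it vanishes on $F\setminus\Sigma$. Hence $(I-E)\Pi y'$ vanishes on $F\cup\Sigma$. By (b), $\Pi y'=V\Pi y'=VE\,\Pi y'$. ∎

Suppose that such maps $U_\lambda,V_\lambda,E_\lambda$ are given for $\lambda=2,4,\dots,\Lambda$, together with a diagonal operator $E_1$. Starting from a vector $y_1$, define
$$
y_\lambda=E_\lambda(y_{\lambda/2}-U_\lambda y_{\lambda/2}),\tag{5}
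$$
and put $z_\lambda=E_\lambda\Pi y_\lambda$. Lemma 1 gives
$$
z_{\lambda/2}=E_{\lambda/2}(U_\lambda y_{\lambda/2}+V_\lambda z_\lambda),\tag{6}
$$
$$
z_\Lambda=E_\Lambda\Pi y_1-\sum_{\lambda=2,4,\dots,\Lambda}E_\Lambda U_\lambda y_{\lambda/2}.\tag{7}
$$
If $E_\Lambda\Pi y_1$ is known, in particular if $E_\Lambda=0$, we can thus compute $z_1$ from (5), (7) and (6), in that order.

**Theorem 3.** *Let $\nu_1\ge\nu_2\ge\nu_3\ge1$ be powers of two, with $\nu=\nu_1\nu_2\nu_3\ge2$. Let $P,Q$ be the sets of integer points of two convex subsets of $\prod_i(-\nu_i/4,\nu_i/4)$. If the complex matrix $T=(t(p-q))_{p\in P,q\in Q}$ is invertible, then after precomputation $T^{-1}$ can be applied in*
$$
O\bigl(\nu\nu_3\log(2\nu_2/\nu_3)+\nu\log\nu\bigr)
$$
*operations. For two-level matrices, where $\nu_3=1$, the cost is $O(\nu\log\nu)$.*

*Proof.* **Periodic extension.** Restrict $t$ to $\prod_i(-\nu_i/2,\nu_i/2]$ and regard it as a function on the discrete torus $\mathbb G=\prod_i\mathbb Z/\nu_i\mathbb Z$. This leaves $T$ unchanged. Our vectors are pairs $(u,v)$ of functions on $\mathbb G$, indexed by two copies of $\mathbb G$. Translations act on both copies at once.

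Let $\mathcal M=\{(u,t*u)\}$, which is translation invariant. Let $F$ consist of the complement of $Q$ in the first copy and of $P$ in the second. Since $T$ is invertible, prescribing the coordinates in $F$ determines a unique element of $\mathcal M$. The first component of $\Pi(0,v)$ is $T^{-1}(v|_P)$.

**The maps.** For $\lambda=2,4,\dots,\nu_1$, put
$$
h_i=\max(1,\nu_i/\lambda),\qquad B_\lambda=\{\delta\in\mathbb Z^3:|\delta_i|<h_i\text{ for all }i\}.
$$
Let $\Sigma_\lambda$ consist of the indices $k$ for which, for some $\delta\in B_\lambda$, exactly one of $k$ and $k+\delta$ lies in $F$. Let $\Sigma_1$ contain all indices, and let $E_\lambda$ be the coordinate projection onto $\Sigma_\lambda$. These sets decrease as $\lambda$ increases, and $\Sigma_{\nu_1}$ is empty.

Tile each copy of $\mathbb G$ by cells with sides $h_1,h_2,h_3$. Write an index as $j=j^\circ+\delta$, where $j^\circ$ is the lowest corner of its cell and $\delta\in B_\lambda$. Define
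$$
(U_\lambda)_{k,j}=\Pi_{k-\delta,\,j^\circ},\qquad
(V_\lambda)_{j,k}=\Pi_{j^\circ,\,k-\delta}.\tag{8}
$$
In words, we keep one column or row of $\Pi$ in each cell and replace the others by its translates.

Column $j$ of $U_\lambda$ is a translate of a column of $\Pi$, so it belongs to $\mathcal M$. Column $j$ of $I-U_\lambda$ is the translate by $\delta$ of a column of $I-\Pi$, and the latter vanishes on $F$. If $k\in F\setminus\Sigma_\lambda$, then $k-\delta\in F$. This proves (a).

For $y\in\mathcal M$, the translate $y(\cdot+\delta)$ is fixed by $\Pi$. Therefore
$$
(V_\lambda y)_j=\sum_k\Pi_{j^\circ,k}\,y_{k+\delta}=y_j.
$$
If $k\notin F\cup\Sigma_\lambda$, then $k-\delta\notin F$, so column $k-\delta$ of $\Pi$ is zero. This proves (b).

Running (5)–(7) with $y_1=(0,v)$ and $\Lambda=\nu_1$ thus applies $T^{-1}$.

**Cost.** At level $\lambda$, only rows and columns in $\Sigma_{\lambda/2}$ are used. Each copy of $\mathbb G$ has $g=\prod_i\min(\lambda,\nu_i)$ cells, each with $\nu/g$ points. We claim that only $r=O(g/\lambda)$ cells meet $\Sigma_{\lambda/2}$.

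For $\lambda=2$ this is immediate. Otherwise, let $d\ge1$ be the number of directions with $\nu_i\ge\lambda$. A shift in $B_{\lambda/2}$ moves by less than two cells in these directions and does not move in the others. Fix the other coordinates, which can be done in $g/\lambda^d$ ways, and rescale the cells to unit cubes. A cell meeting $\Sigma_{\lambda/2}$ then lies, modulo periods, within bounded distance of the boundary of a convex subset of a $d$-dimensional cube of side $\lambda$. There are $O(\lambda^{d-1})$ such cells, which proves the claim.

By (8), the block of $U_\lambda$ or $V_\lambda$ between any two cells is multilevel Toeplitz. Embed these blocks in circulants of common size $2h_1\times2h_2\times2h_3$ and store their spectra. A product then needs one FFT for each input cell, one pointwise product for each pair of cells, and one inverse FFT for each output cell. Level $\lambda$ costs
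$$
O\Bigl(r\frac{\nu}{g}\log\nu+r^2\frac{\nu}{g}\Bigr)
=O\Bigl(\frac{\nu\log\nu}{\lambda}+\frac{\nu g}{\lambda^2}\Bigr).\tag{9}
$$
The ratio $g/\lambda^2$ equals $\lambda$ for $\lambda\le\nu_3$, equals $\nu_3$ for $\nu_3\le\lambda\le\nu_2$, and equals $\nu_2\nu_3/\lambda$ for $\lambda\ge\nu_2$. Summing over dyadic $\lambda$ proves the theorem. ∎

Since $g/\lambda^2\le\lambda$, (7) and (9) also give an early stopping rule. If $\Pi y_1$ is already known on $\Sigma_\Lambda$, then all of it can be computed in
$$
O(\nu\Lambda+\nu\log\nu)\tag{10}
$$
operations.

## V. Fast Algorithms

It remains to compute the right-hand side of (4). We use the following form of amortised multipoint evaluation [20], and include a proof that covers boxes with unequal sides.

**Lemma 2.** *Fix any $S$ points of $\mathbb C^3$. After precomputation, a polynomial with exponents in a fixed box $\prod_i[0,A_i)$ with integer sides and volume $A\ge2$ can be evaluated at these points in $O((S+A)\log^4A)$ operations.*

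*Proof.* Call a box dyadic if its sides are powers of two. Let $\mathcal P_A$ consist of sums of polynomials, one for each of the $O(\log^2A)$ dyadic boxes of volume $A$. Let $A\ge2^{15}$, and let $Z$ be a set of at most $2^{-15}A$ points. We show that an element of $\mathcal P_A$ can be replaced, in $O(A\log^3A)$ operations, by an element of $\mathcal P_{A/2}$ with the same values on $Z$.

Consider one summand $f$, whose box has sides $A_i$. Since $\prod_i(\lfloor A_i/32\rfloor+1)>2^{-15}A$, some polynomial $g\ne0$ with $\deg_i g\le A_i/32$ vanishes on $Z$. Choose a linear form $\omega(e)=\sum_i\omega_ie_i$, with $1/A_i\le\omega_i\le4/(3A_i)$, that separates the exponents of $g$. Expand $1/g$ as a Laurent series in decreasing $\omega$, by factoring out the leading term and using a geometric series.

Let $q$ be the part of $f/g$ with all exponents nonnegative. Every exponent $e$ of $f$ has $\omega(e)<4$, and the same is then true of $q$ and $f-qg$. Both are therefore polynomials with $e_i<4A_i$. They are obtained by two convolutions with stored arrays, at cost $O(A\log A)$.

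Now $f-qg=g\,(f/g-q)$, and every term of the second factor has a negative exponent. Each exponent of $f-qg$ thus satisfies $0\le e_i<\deg_i g\le A_i/32$ for some $i$, which in particular forces $A_i\ge32$. It lies in the dyadic box with side $A_i/32$ in direction $i$ and sides $4A_j$ in the other two. This box has volume $A/2$. Since $f-qg=f$ on $Z$, treating every summand in this way proves the claim.

Enlarge the original box by a bounded factor so that it is dyadic and $A\ge2^{15}$. Divide the points into $O(1+S/A)$ groups of size at most $2^{-15}A$. For each group apply the reduction, halve the group, and repeat. At volume $2^{15}$ evaluate directly. Each original group needs $O(\log A)$ stages, each of total cost $O(A\log^3A)$. ∎

For $0<\beta<\pi$ and $\tau=\tan(\beta/2)$,
$$
\phi^J_{(j,m,n)}=c^{2J}(\tau^2)^j(\tau e^{\mathrm i\alpha})^m(\tau^{-1}e^{\mathrm i\gamma})^n.
$$
After a shift of exponents, Lemma 2 applies. At $\beta=0$, and likewise at $\beta=\pi$, each $\phi^J_p$ is either zero or $e^{\mathrm i(m\alpha+n\gamma)}$. There we discard the vanishing terms and use the points $(1,e^{\mathrm i\alpha},e^{\mathrm i\gamma})$.

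Consequently, for any $J$ and any indices $p\in\Delta_J$ in a box with sides $O(L),O(M),O(N)$, the matrix $(\phi^J_p(x))$ and its transpose can be applied in
$$
O\bigl((S+K)\log^4L\bigr)\tag{11}
$$
operations.

*Proof of Theorem 1.* Compute the $v_p$ by (11). Solve (4) by Theorem 3, with $P=\Omega$, $Q=-\Omega$, and $\nu_1,\nu_2,\nu_3$ the least powers of two that are at least $8L,8M,8N$. Convert the result to the Wigner basis as in Sec. II. Since $\nu\asymp K\le S$, the stated bound follows. For the opposite direction, convert bases and use (11). ∎

*Proof of Theorem 2.* Keep $\dim\mathcal B'=O(K)$ points that still form a sampling set for $\mathcal B'$, and give them unit weights. Put $k=\lfloor\epsilon L\rfloor$ and $J'=J+k$. Form $\Omega'$, $t$ and the periods as above for $\mathcal B'$, so that $P=\Omega'$ and $Q=-\Omega'$.

Let $\Lambda\ge2$ be the least power of two for which every $\delta\in B_\Lambda$ satisfies
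$$
|\delta_1|+|\delta_2|+|\delta_3|\le\epsilon L/2,\qquad
|\delta_2|\le\epsilon M,\qquad|\delta_3|\le\epsilon N.
$$
Then $\Lambda\le\nu_1$ and $\Lambda=O(1/\epsilon)$. Put $p_0=(\lfloor k/2\rfloor,0,0)$. As $\delta$ is integral, these inequalities imply
$$
p_0+B_\Lambda\subset\Delta_k,\qquad \Omega+p_0+B_\Lambda\subset\Omega'.\tag{12}
$$

For $f=\sum_{q\in\Omega}a_q\phi^J_q$, define $u(-q-p_0)=a_q$, with $u=0$ elsewhere. By (12), $u$ is supported in $Q$ and vanishes on the part of $\Sigma_\Lambda$ in the first copy. The part in the second copy lies in $P+B_\Lambda$. For $p\in P$ and $\delta\in B_\Lambda$, (2) and (12) give
$$
(t*u)(p+\delta)=\sum_{q\in\Omega}a_q\,t(p+q+p_0+\delta)
=\sum_xf(x)\,\phi^{J'+k}_{p+p_0+\delta}(x).
$$
No wrap-around occurs, because the arguments of $t$ lie in $\Omega'+\Omega'$.

By (11), these values are computed from the samples in $O(K\log^4L)$ operations. We therefore know $y_1=(0,(t*u)|_P)$, and we know $\Pi y_1=(u,t*u)$ on $\Sigma_\Lambda$. By (10) we recover $u$ in $O(K/\epsilon+K\log L)$ operations. A change of basis completes the proof. ∎

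## VI. Evaluation

We assess cost and accuracy analytically; no numerical experiments are reported. For $M=L$ and $S=O(K)$, Theorem 1 gives the cost $O(N^2L^2\log(2L/N)+NL^2\log^4L)$. This is $O(NL^3)$ for every $N$, and is within a factor $O(\log^4L)$ of the output size when $N$ is bounded.

The basis $\phi^J_p$ is ill-conditioned, so we make no claim about rounding errors in the preceding algorithms. The recursion (5)–(6) has a second realisation, however, whose rounding errors can be bounded.

Assume $M=L$ and $\sum_xw_x=1$. Let $\kappa\ge1$ satisfy
$$
\|f\|_2^2\le\kappa\sum_xw_x|f(x)|^2,\qquad f\in\mathcal B.
$$
For a Fekete set with equal weights, (3) allows $\kappa=K^2$.

**Theorem 4.** *Under these assumptions, fix a finite set $Z\subset\mathrm{SO}(3)$ and $0<\eta<1$. There is an integer*
$$
b=O\bigl(\log L\,\log(\kappa S)+\log(1/\eta)\bigr)
$$
*such that, after precomputation, the least-squares fit to any data with $|\sigma_x|\le1$ can be evaluated on $Z$, with error at most $\eta$, in*
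$$
O\bigl(b^2KN\log L+b^3(S+|Z|)\bigr)
$$
*operations on $O(b)$-bit fixed-point numbers.*

Taking $Z$ to be the grid of [5] transfers data from any sampling set to the standard equiangular representation. The proof multiplies kernels by a concentrated band-limited function, a classical device that is applied to Fekete points in [27].

*Proof.* **The projection.** Let $\mu=\sum_xw_x\delta_x$. Our vectors are now pairs $(u,v)$, where $u$ is a finite Wigner series and $v$ is a complex measure. Their coordinates are the Wigner coefficients. Where a measure is required, a function is read as a density.

Let $\mathcal M=\{(u,u\mu)\}$. Let $F$ consist of the indices outside the band-limits in the first component and those inside them in the second. Write $P_{\mathcal B}$ for the orthogonal projection onto $\mathcal B$. Define $Gf=P_{\mathcal B}(f\mu)$ on $\mathcal B$ and $R=G^{-1}P_{\mathcal B}$. Then
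$$
\Pi(u,v)=(u',u'\mu),\qquad u'=u+R(v-u\mu),\tag{13}
$$
and the fit is $Rv_0$, where $v_0=\sum_xw_x\sigma_x\delta_x$.

Since $\mathcal B$ is invariant under left translation, the squared moduli of an orthonormal basis sum to $K$ at every point. As $\|G^{-1}\|\le\kappa$, the kernel of $R$ is bounded by $\kappa K$.

**Localisation.** Let $\theta(x)$ be the rotation angle of $x$, and define the left-invariant metric
$$
\operatorname{dist}(x,x')=\max\{L\,\beta(x^{-1}x'),\ N\,\theta(x^{-1}x')\}.
$$
We have $\cos(\theta/2)=|\cos(\beta/2)\cos((\alpha+\gamma)/2)|$. Modulo $2\pi$, the angle $\alpha+\gamma$ is uniform and independent of $\beta$. A ball of radius $\varrho$ therefore has measure
$$
O\bigl((\varrho/L)^2\min(1,\varrho/N)\bigr).\tag{14}
$$

For an integer $k\ge0$, put $q=1+\lfloor k/b\rfloor$ and
$$
\psi_k(\vartheta)=\left(\frac{\sin(q\vartheta/2)}{q\sin(\vartheta/2)}\right)^{2b}.
$$
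This is a polynomial of degree at most $k$ in $\cos\vartheta$. It takes values in $[0,1]$, equals one at zero, and is at most $2^{-b}$ for $2\pi b/(k+1)\le\vartheta\le\pi$. For $\lambda=1,2,4,\dots$ set
$$
\chi_\lambda=\psi_{\lfloor L/\lambda\rfloor}(\beta)\,\psi_{\lfloor N/\lambda\rfloor}(\theta).
$$
Then $\chi_\lambda(x^{-1}x')\le2^{-b}$ whenever $\operatorname{dist}(x,x')>2\pi b\lambda$.

The function $\chi_\lambda$ is invariant under conjugation by rotations about the $z$ axis. It is thus a combination of the $D^\ell_{nn}$, with $\ell\le2L/\lambda$ and $|n|\le N/\lambda$. It follows that
$$
\chi_\lambda(x^{-1}x')=\sum_ra_r(x)a'_r(x'),\qquad\sum_ra_ra'_r=1,
$$
where multiplication by any $a_r$ or $a'_r$ changes $\ell$ by at most $2L/\lambda$ and $n$ by at most $N/\lambda$.

**The maps.** For $k=1,\dots,4$, let $\Sigma^k_\lambda$ contain the indices $(\ell,m,n)$ for which the integer rectangle
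$$
|\ell'-\ell|\le2kL/\lambda,\qquad|n'-n|\le kN/\lambda
$$
meets both $\{\ell'<L,\ |n'|<N\}$ and its complement. Such indices have $\ell=O(L)$ and $|n|=O(N)$. Moreover, either $\ell$ is one of $O(L/\lambda)$ values or $n$ is one of $O(N/\lambda)$ values. Their span $\mathcal S^k_\lambda$ is thus a left-invariant space of dimension $O(K/\lambda)$. For $k\le3$, multiplication by $a_r$ or $a'_r$ maps $\mathcal S^k_\lambda$ into $\mathcal S^{k+1}_\lambda$.

Define
$$
U_\lambda=V_\lambda=\sum_ra_r\,\Pi\,a'_r.
$$
This is (13) with the kernel of $R$ multiplied by $\chi_\lambda(x^{-1}x')$. We check Lemma 1 with $\Sigma=\Sigma^1_\lambda$ in both components. Since $\mathcal M$ is stable under multiplication by finite Wigner series, $U_\lambda$ maps into $\mathcal M$ and fixes its elements. Next,
$$
y-U_\lambda y=\sum_ra_r(I-\Pi)(a'_ry)
$$
vanishes on $F\setminus\Sigma$, because each $(I-\Pi)(a'_ry)$ vanishes on $F$. Finally, if $y$ vanishes on $F\cup\Sigma$, then each $a'_ry$ vanishes on $F$, so $U_\lambda y=0$.

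Let $E_\lambda=\sum_ra_rP_{\mathcal S^2_\lambda}a'_r$, acting on each component. It fixes $\mathcal S^1_\lambda$ and has range in $\mathcal S^3_\lambda$. Its kernel is bounded by $O(K)\chi_\lambda(x^{-1}x')$. That kernel is a combination of the $D^\ell_{nn}(x^{-1}x')$, so $E_\lambda$ is diagonal.

We have $\mathcal B\subset\mathcal S^1_1$, and $E_\Lambda=0$ for the least power of two $\Lambda>4L$. Starting (5)–(6) from $y_1=E_1(0,v_0)$ and $z_\Lambda=0$ therefore gives the fit as the first component of $z_1$.

**Sparse matrices.** Choose a Fekete set $Y_\lambda$ for $\mathcal S^4_\lambda$, with Lagrange functions $|l_{x'}|\le1$. For $g\in\mathcal S^3_\lambda$, interpolate $a'_rg$, multiply by $a_r$, and sum over $r$. This gives
$$
g(x)=\sum_{x'\in Y_\lambda}\chi_\lambda(x^{-1}x')\,l_{x'}(x)\,g(x').\tag{15}
$$
Any left translate of $Y_\lambda$ serves equally well. Represent each $y_\lambda$ and each $z_\lambda$ by its values on its own translate.

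By (15), the passage from the data to $y_1$, the steps (5)–(6), and the evaluation on $Z$ become $O(\log L)$ matrix products. Each matrix entry is a sum of $O(1)$ integrals, against probability measures, of a chain of at most three kernels. These kernels come from (15), from the localised $R$, and from $E_\lambda$ or $E_{\lambda/2}$. Every link of the chain carries a factor $\chi_\lambda$ or $\chi_{\lambda/2}$.

All entries are therefore $O(\kappa K^2)$. By the triangle inequality, an entry is $O(2^{-b}\kappa K^2)$ if its two points are more than $6\pi b\lambda$ apart, where $\lambda=1$ for the input and output matrices. Delete these distant entries.

Choose the translates independently according to Haar measure. By (14), the expected number of entries retained at level $\lambda$ is
$$
O\bigl((K/\lambda)^2(b\lambda/L)^2\bigr)=O(b^2KN).
$$
For the input and output matrices it is $O\bigl((S+|Z|)K\,b^3/(L^2N)\bigr)=O\bigl(b^3(S+|Z|)\bigr)$. Some choice of translates therefore attains the stated total, and we fix one.

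**Rounding.** Round the retained entries, the data and every intermediate vector to multiples of $2^{-b}$ in real and imaginary part. Each matrix has $O(S)$ columns. Its operator norm for the maximum norm is thus at most $\Gamma=O(\kappa S^3)$, and deletion and rounding change it by at most $2^{-b}\Gamma$. Here $\Gamma$ does not depend on $b$.

By induction over the $O(\log L)$ steps, all computed numbers are bounded by $\Gamma^{O(\log L)}$ and all errors by $2^{-b}\Gamma^{O(\log L)}$. A value of $b$ of the stated size makes the error at most $\eta$, and all numbers then have $O(b)$ bits. ∎

## VII. Conclusions

After precomputation, any set of rotations that determines a band-limited signal supports a fast exact Wigner transform, including exact weighted least squares. The number of samples may equal the number of degrees of freedom, and their positions may be chosen freely subject to that one condition. The cost is quasi-linear on the sphere and at bounded directional band-limit. For noiseless signals it is quasi-linear at every directional band-limit, given a small proportional margin in the band-limits.

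Two questions remain. We have not tried to make the precomputation fast; it includes the inversion of a dense matrix of order $O(K)$. We also do not know whether the bound $O(L^4)$ can be improved for arbitrary sets of exactly $L(4L^2-1)/3$ samples when $M=N=L$.
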